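# One Round, One Gradient Step: A Short Convergence Proof for FedSep

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSep is a federated learning algorithm of Li and Huang in which clients train one parameter and communicate another. The published proof of its convergence theorem uses four lemmas and two propositions, and imports the bias and variance of a random Neumann series from earlier work. We give a shorter proof that imports no result on bilevel optimization. A whole round is treated as one biased gradient step, and the local drift is bounded by the length of the local path. The variance of the Neumann series follows from an averaging argument of Hoeffding, with no error recursion. Our bound implies the original inequality, with the same step sizes and numerical coefficients, once a misprinted $C_f$ is read as $C_f^2$. It also covers client sampling.

## 1 Introduction

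Federated learning [11] trains a model on data held by many clients, who exchange updates through a server. In FedSep [10], each client *decodes* the server's parameter by solving a minimization problem, *learns* by taking local gradient steps, and *encodes* its progress with a truncated Neumann series. The main result of Li and Huang [10, Theorem 3.7] bounds the average squared gradient of the resulting bilevel objective.

Their proof measures every local iterate against the exact solution of the decoding problem. This takes one recursion for decoding and a second for learning, with the first fed into the second. The variance of the encoder needs a third calculation, for which they cite [13].

Two observations remove the second and third calculations. First, drift can be measured from the point where learning starts. The triangle inequality then bounds it, and the decoding error enters the proof only once. Second, the encoder is affine in each of its independent minibatch averages, so it is an average of averages of independent single-sample encoders. Its variance is therefore at most a single-sample second moment divided by the batch size, and that moment is bounded by multiplying norms.

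The **contributions** of this paper are the following.

1. We prove the convergence theorem of FedSep from elementary calculus and probability. The only error recursion left is the usual one for strongly convex stochastic gradient descent.
2. We bound the encoder assuming only bounded variance, and we allow client sampling. The bounds imported in [10] assume that every sample function is smooth and strongly convex, and the proof there averages over all clients.
3. We give explicit values for the constants that the theorem leaves unspecified. Two examples show that the factor $C_f$ in its statement, and the value of $G_2$ in the appendix of [10], must be corrected.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{Id}$ for the identity matrix, and $[n]=\{1,\dots,n\}$. For a random vector $X$, let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The client superscript $(m)$ is dropped when only one client is involved.

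## 2 Related Works

**Federated Learning.** Viewing a round of local steps as one server step is standard; see [3, 8]. Bounding drift by the length of the local path appears in Stich's analysis of local SGD [12]. We use both ideas. Other algorithms for client-specific lower problems are analyzed in [9]. We know of no proof of the FedSep theorem other than the one in [10].

**Bilevel Optimization.** Proposition 3.5 below is due to Ghadimi and Wang [4, Lemmas 2.1 and 2.2], and we include a proof. The closest analysis in structure is that of Grazzi, Pontil and Salzo [5], who separate the hyper-gradient error from the outer descent in a method without local learning steps. Our descent step is the usual one for biased gradients [1].

The variance of the minibatch Neumann estimator is computed in [7, 13], and its third moment is studied in [2]. We replace the variance computation by Hoeffding's representation of a U-statistic as an average of means of independent variables [6, Section 5]. The representation is classical, but we have not seen it applied to this estimator.

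## 3 One Round of FedSep as a Gradient Step

FedSep addresses the problem

$$\min_{x\in\mathbb R^p}h(x)=\frac1M\sum_{m=1}^M h^{(m)}(x),\qquad h^{(m)}(x)=f^{(m)}(y^{(m)}_x),\qquad y^{(m)}_x=\operatorname*{arg\,min}_{y\in\mathbb R^{d^{(m)}}}g^{(m)}(x,y).\tag{1}$$

In round $t$, the server sends $x_t$ to a uniformly random set $\mathcal M_t$ of $S$ clients, drawn independently of the past and of all samples. Every minibatch consists of fresh independent samples.

**Decode Stage.** From an initial point $y_0$, and with minibatches of size $b_y$, the client computes

$$y_k=y_{k-1}-\gamma\nabla_yg(x_t,y_{k-1};\mathcal B),\qquad k\in[I_{dec}].$$

The decoded point is $\hat y_0=y_{I_{dec}}$.

**Learning Stage.** For $i\in[I]$, the client computes $z_i=\nabla f(\hat y_{i-1};\mathcal B)$ on a minibatch of size $b_y$ and sets $\hat y_i=\hat y_{i-1}-\eta z_i$. Let $w=\frac1I\sum_i z_i$.

**Encode Stage.** With minibatches $\mathcal B_0,\dots,\mathcal B_Q$ of size $b_x$, define at $(x,y)=(x_t,\hat y_0)$

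$$\tilde A=-\tau\tilde J\sum_{q=0}^Q\tilde P_q\cdots\tilde P_1,\qquad \tilde J=\nabla_{xy}g(x,y;\mathcal B_0),\qquad \tilde P_j=\mathrm{Id}-\tau\nabla_{yy}g(x,y;\mathcal B_j).\tag{2}$$

The empty product is $\mathrm{Id}$. The encoder is $-\tilde A$, so the client uploads $-\tilde A(\hat y_I-\hat y_0)=I\eta\,\tilde Aw$.

**Server Aggregation.** The server subtracts $\eta_g$ times the mean upload. A round is thus the single step

$$x_{t+1}=x_t-\alpha D_t,\qquad \alpha=I\eta\eta_g,\qquad D_t=\frac1S\sum_{m\in\mathcal M_t}\tilde A^{(m)}w^{(m)}.\tag{3}$$

*Remark 1.* In [10], one symbol $\mathcal B_x$ stands for all the batches in (2). We take them to be independent, as in [13], the source of the encoder bounds used there. The formula for the mean update displayed after [10, Corollary 3.8] also relies on this independence. The order of the factors $\tilde P_j$ does not affect our proof.

### 3.1 Convergence Analysis

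The assumptions are those of [10] and apply to every client.

**Assumption 3.1.** For each $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.2.** The gradient $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|\le C_f$.

**Assumption 3.3.** The maps $\nabla g$, $J=\nabla_{xy}g$ and $H=\nabla_{yy}g$ are Lipschitz in $(x,y)$, with constants $L$, $L_{xy}$ and $L_{y^2}$.

**Assumption 3.4.** Single samples of $\nabla f$, $\nabla_yg$, $J$ and $H$ are unbiased and have variance at most $\sigma^2$. For a sampled matrix $X$ we use only that $\operatorname{Var}(Xv)\le\sigma^2\|v\|^2$ for all $v$.

Let $h_*$ be a lower bound for $h$, and let $R$ satisfy $\mathbb E\|y_0-y_{x_t}\|^2\le R^2$ for all clients and rounds. The proof in [10] uses both bounds, with $h_*=0$.

Throughout, $0<\gamma,\tau\le1/L$. Let $r$ be any number such that a single Hessian sample always satisfies

$$\|(\mathrm{Id}-\tau\nabla_{yy}g(x,y;\xi))v\|_{\rm rms}\le r\|v\|.$$

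This adds no hypothesis, because $r^2=(1-\tau\mu)^2+\tau^2\sigma^2$ works. Put

$$\kappa=\frac L\mu,\qquad \hat L=\frac{C_f(L_{xy}+\kappa L_{y^2})}{\mu},\qquad K=\kappa L+\hat L,\qquad \bar L=\hat L+\kappa K,$$

$$F^2=C_f^2+\frac{\sigma^2}{b_y},\qquad G_1=\kappa C_f(1-\tau\mu)^{Q+1},\qquad \Gamma=\tau\sqrt{L^2+\sigma^2}\,\sum_{q=0}^Qr^q.$$

The constants $\hat L$ and $G_1$ are those of [10], and $\bar L$ is the smoothness constant taken there from [4].

The first proposition describes the exact hyper-gradient.

**Proposition 3.5.** *Let $A=-JH^{-1}$ and $\Phi(x,y)=A(x,y)\nabla f(y)$. Then $\|A\|\le\kappa$, $\nabla h^{(m)}(x)=\Phi(x,y_x)$, and*

$$\|\Phi(x,y)-\Phi(x',y')\|\le\hat L\|x-x'\|+K\|y-y'\|.$$

*Moreover, $\nabla h$ is $\bar L$-Lipschitz.*

The second describes the encoder.

**Proposition 3.6.** *Fix $(x,y)$ and let $B=\mathbb E\tilde A$. For every vector $v$,*

$$\|B\|\le\kappa,\qquad\|B-A\|\le\kappa(1-\tau\mu)^{Q+1},\qquad\operatorname{Var}(\tilde Av)\le\frac{\Gamma^2\|v\|^2}{b_x}.$$

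For the analysis, let every client run every round, while the server uses only the uploads from $\mathcal M_t$. With $B^{(m)}$ evaluated at $(x_t,\hat y_0^{(m)})$, set

$$u_{t,i}=\frac1M\sum_{m=1}^MB^{(m)}\nabla f^{(m)}(\hat y^{(m)}_{i-1}),\qquad \mathcal E_T=\frac1T\sum_{t=1}^T\Big(\mathbb E\|\nabla h(x_t)\|^2+\frac1{2I}\sum_{i=1}^I\mathbb E\|u_{t,i}\|^2\Big).$$

The $u_{t,i}$ are the mean encoded directions of the $I$ local steps, written $\mathbb E_\xi[\bar\Delta\hat x_{t,i}]$ in [10]. Thus $\mathcal E_T$ is the quantity bounded there.

**Theorem 3.7.** *Under Assumptions 3.1–3.4, let $\eta\eta_g\le1/(2I\bar L)$ and*

$$V=\frac{\Gamma^2F^2}{b_x}+\frac{2\kappa^2\sigma^2}{Ib_y}+\kappa^2C_f^2\,\mathbf 1_{S<M},\qquad \delta^2=(1-\mu\gamma)^{2I_{dec}}R^2+\frac{\gamma\sigma^2}{\mu b_y}.$$

*Then*

$$\mathcal E_T\le\frac{2(h(x_1)-h_*)}{\alpha T}+\frac{\alpha\bar LV}{S}+\frac73(\kappa LI\eta F)^2+2G_1^2+3K^2\delta^2.\tag{4}$$

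*In particular, for $S=M$ and $h_*=0$,*

$$\begin{aligned}\mathcal E_T\le{}&\frac{2h(x_1)}{TI\eta\eta_g}+\frac{\eta\eta_g\bar LG_2^2}{b_xM}+12I^2\kappa^2L^2\eta^2C_f^2+\frac{4I^2\kappa^2L^2\eta^2\sigma^2}{b_y}\\&+\frac{4(3\kappa^2L^2+\hat L^2)\gamma\sigma^2}{\mu b_y}+2G_1^2+2(3\kappa^2L^2+\hat L^2)(1-\mu\gamma)^{I_{dec}}C_0,\end{aligned}\tag{5}$$

*where $G_2^2=Ib_xV$ and $C_0=2R^2$.*

*Remark 2.* Inequality (5) is [10, Theorem 3.7], except that the third term is printed there with $C_f$. That factor enters as a bound on $\|\nabla f\|^2$, and the statement is false without the square (Example B.1).

The original statement leaves $G_1$, $G_2$ and $C_0$ unspecified. Two of our values differ from those in the appendix of [10].

- The value of $G_2$ given there does not depend on $I$. No such value works, because all $I$ local steps share one random encoder (Example B.2).
- The value of $C_0$ given there is $R^2$, after a factor 2 is dropped in step (b) of [10, Lemma C.6]. Inequality (4) gives this value too whenever $(1-\mu\gamma)^{I_{dec}}\le\frac12$.

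The rate of [10, Corollary 3.8] follows by the choice of step sizes made there. In the next statement, $O(\cdot)$ treats $I$, $L$, $L_{xy}$, $L_{y^2}$, $C_f$, $\sigma$, $R$ and $h(x_1)$ as constants. We write $C_\eta I^2\eta^2$ for the sum of the third and fourth terms of (5), and $C_\gamma\gamma$ for the fifth.

**Corollary 3.8.** *In the setting of (5), suppose that $\Gamma=O(\kappa)$. Take $\eta_g=1/(2I\bar L)$ and*

$$\gamma=\min\Big\{\frac1{2L},\frac1{\sqrt{C_\gamma T}}\Big\},\qquad\eta=\min\Big\{1,\Big(\frac{8Ib_xM\bar Lh(x_1)}{TG_2^2}\Big)^{1/2},\Big(\frac{4\bar Lh(x_1)}{C_\eta I^2T}\Big)^{1/3}\Big\}.$$

*Then*

$$\mathcal E_T=O\Big(\frac{\kappa^3}T+\Big(\frac{\kappa^5}T\Big)^{1/2}+\kappa^2(1-\tau\mu)^{2(Q+1)}+\kappa^4(1-\mu\gamma)^{I_{dec}}\Big).$$

*Remark 3.* The condition on $\Gamma$ makes explicit the bound on $G_2$ that [10] absorbs into $O(\cdot)$. It holds for all $Q$ if $r^2\le1-\tau\mu$, since then $\Gamma\le2\sqrt{L^2+\sigma^2}/\mu$. Each of the following suffices:

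- sampled Hessians have spectrum in $[\mu,L]$, as in [13];
- $\tau\le\mu/(\mu^2+\sigma^2)$;
- $\tau\le1/(2L)$ and each encoder batch has at least $\sigma^2/(\mu L)$ samples, in which case we count a whole batch as one sample.

Thus $\mathcal E_T\le\epsilon$ after $T=O(\kappa^5\epsilon^{-2})$ rounds, with $Q$ of order $(\tau\mu)^{-1}\log(\kappa/\epsilon)$ and $I_{dec}$ of order $(\gamma\mu)^{-1}\log(\kappa/\epsilon)$. To make both counts $O(\kappa\log(\kappa/\epsilon))$, as quoted in [10], the step sizes must be of order $1/L$. Inequality (5) allows $\tau=\gamma=1/(2L)$ in the first or third case above, provided $b_y$ is of order $\kappa^5/\epsilon$.

## 4 Conclusion

FedSep is biased stochastic gradient descent with step size $I\eta\eta_g$. Its bias has three sources, one for each stage, and a triangle inequality separates them. The variance of its encoder is controlled by Hoeffding's averaging argument. These facts and the standard descent inequality give the convergence theorem.

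## A Proof of the Convergence of FedSep

*Proof of Proposition 3.5.* We have $\|J\|\le L$ and $\mu\,\mathrm{Id}\preceq H\preceq L\,\mathrm{Id}$, so $\|A\|\le\kappa$. The implicit function theorem, applied to $\nabla_yg(x,y_x)=0$, shows that $x\mapsto y_x$ has Jacobian $A(x,y_x)^\top$. Hence this map is $\kappa$-Lipschitz, and $\nabla h^{(m)}(x)=\Phi(x,y_x)$.

Let primes denote values at $(x',y')$. The identity

$$A-A'=\big[(J'-J)+A'(H'-H)\big]H^{-1}$$

shows that $A$ is Lipschitz with constant $(L_{xy}+\kappa L_{y^2})/\mu$. The bound on $\Phi$ follows from $\|\Phi-\Phi'\|\le C_f\|A-A'\|+\kappa L\|y-y'\|$. Taking $y=y_x$ and $y'=y_{x'}$ gives the Lipschitz constant $\hat L+\kappa K$ for each $\nabla h^{(m)}$, and so for $\nabla h$. ∎

*Proof of Proposition 3.6.* Let $P=\mathrm{Id}-\tau H$, so that $0\preceq P\preceq(1-\tau\mu)\mathrm{Id}$. By independence,

$$B=-\tau J\sum_{q=0}^QP^q=A(\mathrm{Id}-P^{Q+1}).$$

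This gives the first two bounds.

Number the samples of each batch by the integers modulo $b=b_x$. For $k=(k_0,\dots,k_Q)\in\mathbb Z_b^{Q+1}$, let $\tilde A_k$ be the matrix (2) computed from only sample $k_j$ of each batch $\mathcal B_j$. Its factors are independent, so removing them one at a time from the left gives

$$\|\tilde A_kv\|_{\rm rms}\le\tau\sum_{q=0}^Q\sqrt{L^2+\sigma^2}\;r^q\|v\|=\Gamma\|v\|.$$

Each batch occurs at most once in each product in (2), so $\tilde A$ is the average of all the $\tilde A_k$. Shifting $k$ by $(s,\dots,s)$ only permutes these matrices. Hence

$$\tilde Av=\frac1{b^{Q+1}}\sum_k\Big(\frac1b\sum_{s\in\mathbb Z_b}\tilde A_{k+(s,\dots,s)}\,v\Big).$$

For fixed $k$, the $b$ terms in parentheses share no sample and are therefore independent. Their average has variance at most $\Gamma^2\|v\|^2/b$. Variance is convex, so the same bound holds for $\tilde Av$. ∎

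### A.1 Decoding Error

**Lemma A.1.** *For every client and round, $\mathbb E\|\hat y_0-y_{x_t}\|^2\le\delta^2$.*

*Proof.* The map $y\mapsto y-\gamma\nabla_yg(x_t,y)$ fixes $y_{x_t}$, and its Jacobian $\mathrm{Id}-\gamma H$ has norm at most $1-\mu\gamma$. The sampling noise is conditionally centered, so

$$\mathbb E\|y_k-y_{x_t}\|^2\le(1-\mu\gamma)^2\,\mathbb E\|y_{k-1}-y_{x_t}\|^2+\gamma^2\sigma^2/b_y.$$

Iterate and use $\sum_{k\ge0}(1-\mu\gamma)^{2k}\le1/(\mu\gamma)$. ∎

### A.2 Descent Inequality

In this subsection, expectations and variances are conditional on everything up to the end of the decode stage of round $t$, with $\mathcal M_t$ not yet drawn. Thus $x=x_t$ and all the $\hat y_0^{(m)}$ are fixed. The clients are independent, and on each client $\tilde A$ is independent of $w$. Put $\rho^2=(LI\eta F)^2/3$.

**Lemma A.2.** *If $\alpha\bar L\le\frac12$, then*

$$\begin{aligned}\|\nabla h(x)\|^2+\frac1{2I}\sum_{i}\mathbb E\|u_{t,i}\|^2\le{}&\frac2\alpha\big(h(x)-\mathbb Eh(x_{t+1})\big)+\frac{\alpha\bar LV}S+7\kappa^2\rho^2\\&+2G_1^2+\frac{3K^2}M\sum_m\|\hat y_0^{(m)}-y_x^{(m)}\|^2.\end{aligned}$$

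*Proof.* **Bias.** Fix a client and let $e_i=\nabla f(\hat y_{i-1})-\nabla f(\hat y_0)$. Since $\|z_j\|_{\rm rms}\le F$, the triangle inequality gives $\|e_i\|_{\rm rms}\le L(i-1)\eta F$. Therefore $\frac1I\sum_i\mathbb E\|e_i\|^2\le\rho^2$. Now write

$$B\nabla f(\hat y_{i-1})-\nabla h^{(m)}(x)=Be_i+\big(B-A(x,\hat y_0)\big)\nabla f(\hat y_0)+\big(\Phi(x,\hat y_0)-\Phi(x,y_x)\big).$$

By the two propositions, the three terms have norms at most $\kappa\|e_i\|$, $G_1$ and $K\|\hat y_0-y_x\|$. Cauchy–Schwarz gives $(a+b+c)^2\le6a^2+2b^2+3c^2$. Averaging over $i$ and $m$, we obtain by convexity

$$\frac1I\sum_i\mathbb E\|u_{t,i}-\nabla h(x)\|^2\le6\kappa^2\rho^2+2G_1^2+\frac{3K^2}M\sum_m\|\hat y_0^{(m)}-y_x^{(m)}\|^2.\tag{6}$$

**Variance.** We have

$$w-\nabla f(\hat y_0)=\frac1I\sum_ie_i+\frac1I\sum_i\big(z_i-\nabla f(\hat y_{i-1})\big).$$

The last sum consists of martingale differences, so $\operatorname{Var}w\le2\rho^2+2\sigma^2/(Ib_y)$. Also $\|w\|_{\rm rms}\le F$. Conditioning on $w$ and using Proposition 3.6 gives

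$$\operatorname{Var}(\tilde Aw)=\mathbb E\|(\tilde A-B)w\|^2+\operatorname{Var}(Bw)\le\frac{\Gamma^2F^2}{b_x}+\frac{2\kappa^2\sigma^2}{Ib_y}+2\kappa^2\rho^2.$$

Given $\mathcal M_t$, averaging over $S$ independent clients divides this bound by $S$.

If $S<M$, the law of total variance adds the variance of the mean of $S$ draws, without replacement, from the vectors $B^{(m)}\mathbb Ew^{(m)}$. These vectors have norm at most $\kappa C_f$. Their centered versions $a_m$ satisfy $\sum_{m\ne m'}\langle a_m,a_{m'}\rangle=-\sum_m\|a_m\|^2$, so the cross terms have nonpositive mean. The added variance is thus at most $\kappa^2C_f^2/S$. In either case,

$$\alpha\bar L\operatorname{Var}D_t\le\frac{\alpha\bar L(V+2\kappa^2\rho^2)}S\le\frac{\alpha\bar LV}S+\kappa^2\rho^2.\tag{7}$$

**Descent.** By independence, $\mathbb ED_t=\frac1I\sum_i\mathbb Eu_{t,i}$. Apply the $\bar L$-smoothness of $h$ to (3), and then use $\alpha\bar L\le\frac12$ and Jensen's inequality:

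$$\begin{aligned}\frac2\alpha\big(\mathbb Eh(x_{t+1})-h(x)\big)&\le-2\langle\nabla h(x),\mathbb ED_t\rangle+\alpha\bar L\|\mathbb ED_t\|^2+\alpha\bar L\operatorname{Var}D_t\\&\le\frac1I\sum_i\mathbb E\Big[-2\langle\nabla h(x),u_{t,i}\rangle+\tfrac12\|u_{t,i}\|^2\Big]+\alpha\bar L\operatorname{Var}D_t\\&=\frac1I\sum_i\mathbb E\Big[\|u_{t,i}-\nabla h(x)\|^2-\tfrac12\|u_{t,i}\|^2\Big]-\|\nabla h(x)\|^2+\alpha\bar L\operatorname{Var}D_t.\end{aligned}$$

Substituting (6) and (7) proves the lemma. ∎

### A.3 Proof of the Convergence Theorem

*Proof of Theorem 3.7.* Each $h(x_t)$ is integrable, because $\|\nabla h\|\le\kappa C_f$ and each $D_t$ has a finite second moment. Take full expectations in Lemma A.2, apply Lemma A.1, and average over $t\in[T]$. The values of $h$ telescope, and $h(x_{T+1})\ge h_*$. This gives (4).

For (5), use $\frac73F^2\le12C_f^2+4\sigma^2/b_y$, the bound $(1-\mu\gamma)^{2I_{dec}}\le(1-\mu\gamma)^{I_{dec}}$, and

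$$4(3\kappa^2L^2+\hat L^2)-3K^2=(3\kappa L-\hat L)^2\ge0.\qquad∎$$

*Proof of Corollary 3.8.* Put $a=4\bar Lh(x_1)/T$, $b=V/(2M)$ and $c=C_\eta I^2$. Then $\eta=\min\{1,(a/b)^{1/2},(a/c)^{1/3}\}$, and the first five terms of (5) sum to

$$\frac a\eta+b\eta+c\eta^2+C_\gamma\gamma\le a+2(ab)^{1/2}+2(a^2c)^{1/3}+(C_\gamma/T)^{1/2}.$$

Here $a=O(\kappa^3/T)$, $b,c=O(\kappa^2)$ and $C_\gamma=O(\kappa^5)$. The third term on the right is $O\big((\kappa^3/T)^{1/3}(\kappa^5/T)^{1/3}\big)$. This is a weighted geometric mean of $\kappa^3/T$ and $(\kappa^5/T)^{1/2}$, so it is bounded by their sum. The last two terms of (5) give the last two terms of the rate. ∎

## B The Two Corrections Are Necessary

The proof above does not use this section. In both examples, $S=M=2$, all variables are scalar, and $g^{(m)}(x,y)=\frac12(y-x)^2$. Thus $y_x=x$, $\mu=1$ and $L=2$. Decoding is noiseless and starts at $x_t$, so $\hat y_0=x_t$. We take $\tau=\frac14$, which gives $B=1-(3/4)^{Q+1}\in[\frac14,1]$.

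**Example B.1 (the square on $C_f$).** Take exact oracles, $I=2$, $\eta=1$ and, for $\lambda>0$,

$$f^{(1)}(y)=\lambda\sqrt{\lambda^2+y^2}+\lambda y,\qquad f^{(2)}(y)=-\lambda y.$$

Then $h\ge0$ and $C_f=2\lambda$. With $\psi(s)=s/\sqrt{1+s^2}$ and $s=x_t/\lambda$, we have

$$u_{t,1}=\tfrac12B\lambda\,\psi(s),\qquad u_{t,2}=\tfrac12B\lambda\,\psi\big(s-\psi(s)-1\big).$$

The function $\psi(s)^2+\psi(s-\psi(s)-1)^2$ is continuous and positive, and it tends to $2$ as $|s|\to\infty$. Hence $\mathcal E_T\ge c\lambda^2$ for an absolute constant $c>0$.

In (5), let $T\to\infty$, then $\eta_g\to0$, and then $Q,I_{dec}\to\infty$. Only the third term remains. With $C_f$ in place of $C_f^2$ it would be $O(\lambda)$, a contradiction for large $\lambda$.

**Example B.2 (the size of $G_2$).** Let $f^{(1)}$ and $f^{(2)}$ be $\sqrt{1+y^2}\pm y$, so that $h(x)=\sqrt{1+x^2}$. Samples of $\nabla_{xy}g$ carry standard Gaussian noise, and the other oracles are exact. Fix $0<\alpha<\min\{1,1/(2\bar L)\}$, and take $I\eta\le\frac14$ and $\eta_g=\alpha/(I\eta)$.

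The local iterates stay within $\frac12$ of $x_t$, and $|f''|\le1$, so $w^{(1)}-w^{(2)}\ge1$. Given $x_t$, the next iterate is therefore Gaussian with variance

$$\frac{\alpha^2B^2}{4b_x}\Big((w^{(1)})^2+(w^{(2)})^2\Big)\ge\frac{\alpha^2}{128\,b_x}=:s^2.$$

Its density is at most $1/(s\sqrt{2\pi})$, so $|x_{t+1}|\ge s/2$ with probability at least $\frac12$. Since $h'(x)^2=x^2/(1+x^2)$ and $s\le1$, we get $\mathbb Eh'(x_{t+1})^2\ge s^2/10$.

Suppose that (5) holds with a constant $G_2$ independent of $T$, $I_{dec}$, $\eta$, $\eta_g$ and $\gamma$. Letting $T,I_{dec}\to\infty$ and then $\eta,\gamma\to0$ gives

$$\frac{s^2}{10}\le\frac{\alpha\bar LG_2^2}{2Ib_x}+2G_1^2.$$

Choose $Q$, independently of $I$, so that $2G_1^2\le s^2/20$. Then $G_2^2\ge I\alpha/(1280\bar L)$. So $G_2^2$ must grow at least linearly in $I$, as the value in Theorem 3.7 does.
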